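# A Sharp Regret Exponent for Oracle-Efficient Nonparametric Regression with Smoothed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online regression against a smoothed adversary admits fast statistical rates: a class with metric entropy $\rho^{-p}$, $0<p<2$, can be learned with square-loss regret of order $T^{p/(2+p)}$, up to logarithms. Known algorithms that access the class through a weighted least squares oracle only guarantee regret $\sqrt T$, and it has been open whether they can reach the fast rate. We show that the optimal exponent for these algorithms is $2/(6-p)$, which lies strictly between the two for every $p$. The upper bound comes from averaging two predictors that are trained on the real data together with independent synthetic datasets, drawn from a generator that adapts over time. The lower bound holds against randomised, improper learners that make up to $\exp(T^c)$ oracle calls, even when the labels are well specified.

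## 1 INTRODUCTION

Smoothed online learning is a model of sequential prediction that lies between i.i.d. and worst-case data (Rakhlin et al., 2011; Haghtalab et al., 2021). An adversary chooses the distribution of each covariate, but its density relative to a base measure must be at most $1/\sigma$. This restriction makes statistically learnable classes learnable online.

The statistically optimal algorithms enumerate a cover of the class, which is usually infeasible. Several works have therefore studied *oracle-efficient* algorithms, which access the class only through polynomially many calls to an offline optimiser (Block et al., 2022; Haghtalab et al., 2022; Bhatt et al., 2023).

For the square loss, there is a gap between the two kinds of algorithms. Suppose the class has entropy $\rho^{-p}$ at scale $\rho$, with $0<p<2$. Up to logarithms, the minimax regret over $T$ rounds is $T^{p/(2+p)}$, while the best oracle-efficient guarantee is $\sqrt{T/\sigma}$. Block et al. (2022, Section 3) point out this disparity and leave its resolution open.

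The square loss rewards averaging. If $g_1,\dots,g_m$ are i.i.d. predictions of a fixed label $y$, then

$$
\underbrace{\mathbb E\Big(y-\frac1m\sum_{i=1}^m g_i\Big)^2}_{\text{Ensemble loss}}
=\underbrace{\mathbb E(y-g_1)^2}_{\text{Member loss}}
-\Big(1-\frac1m\Big)\underbrace{\operatorname{Var}[g_1]}_{\text{Variance}}. \tag{1}
$$

This is a form of the ensemble bias–variance decomposition (Ueda and Nakano, 1996), stated for predictors trained on independent synthetic datasets by Räisä and Honkela (2025). We use the negative term to pay for the instability of an online learner, and we determine how small the regret can be made.

**Contributions.**

1. We bound the regret of an ensemble over synthetic datasets by a sum of interpretable terms in Theorem 2.1. With a fixed generator, this already improves on $\sqrt T$ using two oracle calls per round.
2. We give an adaptive generator with regret $\tilde O((T/\sigma)^{2/(6-p)})$ and polynomially many oracle calls in Theorem 2.4. The class need not be convex, and the labels can be adversarial.
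3. We prove in Theorem 3.1 that no learner with a weighted least squares oracle has a better exponent. In particular, the fast rate is out of reach for every $p\in(0,2)$, even when $\sigma=1/2$.

| Exponent of $T$ | General $p$ | $p=1$ |
|---|---|---|
| Unrestricted computation | $p/(2+p)$ | $1/3$ |
| Oracle-efficient, previous upper bound | $1/2$ | $1/2$ |
| Oracle-efficient, our upper and lower bounds | $2/(6-p)$ | $2/5$ |

### 1.1 Related Work

The closest upper bounds are the $\sqrt T$ rates of Block et al. (2022) and Haghtalab et al. (2022). Later work treats an unknown base measure (Block et al., 2024; Chen and Yu, 2026; Voitovych et al., 2026) and classification with i.i.d. covariates (Buzaglo and Hazan, 2026). To our knowledge, none of these gives an oracle-efficient rate below $\sqrt T$ for general classes.

Our ensemble members follow the perturbed leader (Kalai and Vempala, 2005). Perturbing with a Poisson number of synthetic points is due to Haghtalab et al. (2022), and we use the potential-based analysis of Abernethy et al. (2014). Combining two predictors to obtain fast rates appears in Audibert (2007) and Saad and Blanchard (2023). Lemma A.1 is a Poisson version of the offset complexity bound of Liang et al. (2015). The new algorithmic ingredient is the rule that adapts the generator, which is loosely analogous to the coordinate-wise regularisation of Duchi et al. (2011).

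The oracle lower bounds of Block et al. (2022) and Haghtalab et al. (2022) are in the style of Hazan and Koren (2016). They apply to running times below roughly $\sigma^{-1/2}$, so they say little when $\sigma$ is constant. Attias et al. (2025) study trade-offs between mistakes and oracle calls in classification. The closest lower bound is that of Wu (2026), who shows that polynomially many calls cannot beat $\sqrt{T\log|\mathcal F|}$ mistakes in realisable transductive classification when $\log|\mathcal F|$ is a power of $T$. Our setting additionally requires smooth covariates and control of the entropy at every scale. Hiding later stages of a construction behind earlier ones goes back at least to Nemirovski (1994).

## 2 REGRET BOUNDS FOR ENSEMBLES OF PERTURBED LEADERS

This section contains the upper bounds. Section 2.1 defines the model, Section 2.2 decomposes the regret for an arbitrary generator, and Section 2.3 constructs the generator that attains the optimal exponent.

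### 2.1 Problem Setting

Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$, and let $\mu$ be a distribution on $\mathcal X$ from which the learner can sample. In round $t=1,\dots,T$, the adversary uses the past to choose a distribution $p_t\le\mu/\sigma$, and $x_t\sim p_t$ is revealed. The learner and the adversary then simultaneously choose $\hat y_t,y_t\in[0,1]$. With $\mathcal L_t(f)=\sum_{i\le t}(f(x_i)-y_i)^2$, the regret is

$$
\mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{f\in\mathcal F}\mathcal L_T(f)\Big].
$$

We fix $p\in(0,2)$ and $A\ge1$. We assume that the covering numbers of $\mathcal F$ satisfy

$$
\log\mathcal N(\mathcal F,L_2(P),\rho)\le A\rho^{-p} \tag{2}
$$

for all $\rho\in(0,1]$ and all finitely supported distributions $P$. Constants $C$ depend only on $p$ and $A$. Throughout,

$$
\Lambda=T/\sigma,\qquad W=\Lambda^{2/(6-p)}.
$$

**Oracle.** The *least squares oracle* receives points $z_i\in\mathcal X$ and polynomials $\varphi_i$ of degree at most two. It returns a minimiser of $\sum_i\varphi_i(f(z_i))$ over $\mathcal F$, which the learner can evaluate anywhere. This allows square losses with weights of either sign as well as linear terms. It covers the calls that the algorithms of Block et al. (2022) and Haghtalab et al. (2022) make for the square loss. We assume that minimisers exist, that the answer depends only on the objective, and that all quantities below are measurable.

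**Ensemble.** A *synthetic dataset* $D$ is a finite multiset of pairs $(x,\varepsilon)\in\mathcal X\times\{\pm1\}$. Given a cumulative loss $\mathcal L$, one oracle call finds the maximiser $f_D$ in

$$
\mathrm{opt}(\mathcal L,D)=\max_{f\in\mathcal F}\Big\{2\sum_{(x,\varepsilon)\in D}\varepsilon f(x)-\mathcal L(f)\Big\}.
$$

A *generator* is a bounded function $\nu:\mathcal X\to(0,\infty)$. We write $D\sim\nu$ when the covariates of $D$ form a Poisson process with intensity $\nu\,d\mu$ and the signs are independent and uniform.

The learner starts with a constant generator $\nu_0\equiv n$. Before seeing $x_t$, it chooses a generator $\nu_t$ and draws fresh independent datasets $D^1,\dots,D^m\sim\nu_t$. Using $\mathcal L=\mathcal L_{t-1}$, it predicts

$$
\hat y_t=\frac1m\sum_{i=1}^m f_{D^i}(x_t).
$$

### 2.2 Regret Decomposition

For a state $(\mathcal L,\nu)$ and $D\sim\nu$, let

$$
h_D(x)=\frac12\sum_{\varepsilon=\pm1}\mathrm{opt}\big(\mathcal L,D+(x,\varepsilon)\big)-\mathrm{opt}(\mathcal L,D)\in[0,1].
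$$

We define the potential, the *sensitivity* and the *variance* as

$$
\Phi(\mathcal L,\nu)=\mathbb E\,\mathrm{opt}(\mathcal L,D),\qquad H(x)=\mathbb E\,h_D(x),\qquad V(x)=\operatorname{Var}[f_D(x)].
$$

We write $H_t$ and $V_t$ for these functions at the state $(\mathcal L_{t-1},\nu_t)$.

**Theorem 2.1.** *For any choice of generators, the regret is bounded in terms of the perturbation bias (PB), generator cost (GC), instability (INS) and ensemble variance (EV):*

$$
\mathrm{Reg}\le\mathrm{PB}+\mathrm{GC}+\mathrm{INS}-\Big(1-\frac1m\Big)\mathrm{EV},
$$

*where*

$$
\begin{aligned}
\mathrm{PB}&=\Phi(0,\nu_0)\le C\sqrt n, &
\mathrm{GC}&=\mathbb E\sum_t\big[\Phi(\mathcal L_{t-1},\nu_t)-\Phi(\mathcal L_{t-1},\nu_{t-1})\big],\\
\mathrm{INS}&=2\,\mathbb E\sum_tH_t(x_t), &
\mathrm{EV}&=\mathbb E\sum_tV_t(x_t).
\end{aligned}
$$

*In particular, for $m\ge2$,*

$$
\mathrm{Reg}\le C\sqrt n+\mathrm{GC}+\frac1\sigma\sum_t\mathbb E\int\Big(2H_t-\frac{V_t}2\Big)_+d\mu. \tag{3}
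$$

Proofs omitted from this section are in Appendix A.

PB is the cost of the initial synthetic data, and GC is the cost of changing the generator later. INS measures how strongly one new observation can move a member. EV is the gain from averaging in (1). The last term of (3) only charges points where the members are sensitive but agree with each other. Such points cannot carry much synthetic data.

**Lemma 2.2.** *Fix a state and $h,s>0$. If $H\ge h$, $V\le8h$ and $\nu\ge s$ on a set $S$, then $s\,\mu(S)\le Ch^{-1-p/2}$.*

**Corollary 2.3.** *With $m=2$ and the fixed generator $\nu_t\equiv n=\Lambda^{(4+2p)/(6+p)}$, we have $\mathrm{Reg}\le C\Lambda^{(2+p)/(6+p)}$.*

*Proof.* Here $\mathrm{GC}=0$. The integrand in (3) vanishes unless $V<4H$. Split that set into levels $h\le H<2h$, with $h=1,1/2,1/4,\dots$. By Lemma 2.2, a level contributes at most $4h\min\{1,Ch^{-1-p/2}/n\}$. These terms sum to at most $Cn^{-2/(2+p)}$, so $\mathrm{Reg}\le C\sqrt n+C\Lambda n^{-2/(2+p)}$. ∎

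**Practical Considerations.**

1. The second member is necessary. Let $\mathcal F$ consist of the constants $1/4$ and $3/4$, and let the labels be fair coin flips. Any learner that predicts with a single element of $\mathcal F$ has regret of order at least $\sqrt T$.
2. Further members only improve constants in the bound, since $m=2$ already subtracts half of EV.
3. More synthetic data stabilises the members but increases PB. Where the data is placed therefore matters.

### 2.3 Adapting the Generator

Adding a synthetic point at $x$ raises the potential by exactly $H(x)$. Our generator adds intensity wherever this cost is below a price that decreases with the intensity already present. Set

$$
n=W^2,\qquad\zeta=W/\Lambda,\qquad\pi(s)=(\zeta s)^{-2/p},
$$

and let $\theta=1/\Lambda$, $J=\lceil\Lambda^3\rceil$ and $k=\lceil\Lambda^6\rceil$. A *generator step* at the state $(\mathcal L,\nu)$ does the following:

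1. Draw $k$ independent datasets from $\nu$, and let $\hat H(x)$ be the average of $h_D(x)$ over them.
2. Let $U=\{x:\nu(x)<\Lambda\text{ and }\hat H(x)<\pi(\nu(x))\}$.
3. Replace $\nu$ by $\nu+\theta\mathbf 1_U$.

In round $t$, the learner draws a uniform number from $\{0,\dots,J-1\}$. It performs that many steps from $(\mathcal L_{t-1},\nu_{t-1})$ to obtain $\nu_t$. The generator is stored implicitly, through the datasets drawn in earlier steps.

**Theorem 2.4.** *For every class satisfying (2), every $\sigma\in(0,1]$ and every adversary, this algorithm with $m=2$ has*

$$
\mathrm{Reg}\le C\,(T/\sigma)^{2/(6-p)}\log(eT/\sigma).
$$

*Its expected numbers of oracle calls and samples from $\mu$ are polynomial in $T/\sigma$.*

The price does two jobs. First, it is integrable because $p<2$, so all added intensity costs about $\int_n^\infty\pi(s)\,ds=O(W)$. Second, once no cheap locations remain, a point of sensitivity $h$ has intensity at least of order $h^{-p/2}/\zeta$. Lemma 2.2 then shows that each level of sensitivity contributes $O(\zeta)$ to the integral in (3), which totals $O(\Lambda\zeta)=O(W)$ over all rounds.

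## 3 A MATCHING LOWER BOUND

We now allow any randomised learner. It may know $\mathcal X$, $\mu$, $T$, $\sigma$ and $p$, and it may use unlimited computation. Its only access to $\mathcal F$ is the least squares oracle.

**Theorem 3.1.** *For every $p\in(0,2)$ and $\epsilon\in(0,1)$, there are $c>0$ and $T_0$ such that the following holds. Let $\sigma\le1/2$ and $T\ge\max\{T_0,\sigma^{-4/(2-p)}\}$. There is a finite space $(\mathcal X,\mu)$ on which every learner that makes at most $\exp(T^c)$ oracle calls in expectation has*

$$
\mathrm{Reg}\ge(T/\sigma)^{(1-\epsilon)\,2/(6-p)}
$$

*for some class $\mathcal F$ and some $\sigma$-smooth adversary. The class satisfies (2) with $A=1$, even in the supremum norm. The labels are $\mathrm{Bernoulli}(f^*(x_t))$ for a fixed $f^*\in\mathcal F$.*

The proof is in Appendix B. A learner that knew this class could achieve regret $\tilde O(T^{p/(2+p)})$ (Rakhlin and Sridharan, 2014), so the obstacle is the oracle access.

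To see where the exponent comes from, consider $M$ disjoint cells that the adversary visits in turn. Each cell contains $d$ unknown values of size $\alpha$, and learning one value costs constant regret. The class is a union over cells, so its entropy is about $d$, although the total regret is about $Md$. Random decoy functions prevent the oracle from revealing later cells. There are three constraints:

1. The entropy condition requires $d\lesssim\alpha^{-p}$.
2. The decoys can hide the later cells when $\alpha^2Md\lesssim1$.
3. A cell has mass about $1/M$ and needs $d/\alpha^2$ observations, so $M^2d/\alpha^2\lesssim T/\sigma$.

Making all three tight gives $Md\approx W$.

**Corollary 3.2.** *Fix $p\in(0,2)$ and $\sigma\le1/2$. The infimum of the exponents $\beta$ for which regret $O(T^\beta)$ is achievable over all classes satisfying (2), with polynomially many least squares oracle calls, is $2/(6-p)$.*

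*Proof.* Combine Theorems 2.4 and 3.1. ∎

The difference from the statistical exponent is

$$
\frac2{6-p}-\frac p{2+p}=\frac{(2-p)^2}{(6-p)(2+p)},
$$

which is positive throughout $(0,2)$ and vanishes at $p=2$.

## 4 DISCUSSION

**Limitations.** The algorithm of Theorem 2.4 uses a polynomial of very high degree. It establishes the exponent but is not practical, and we do not know whether a constant number of calls per round suffices. Both of our algorithms need $p$, $\sigma$ and samples from $\mu$. The lower bound loses an arbitrarily small polynomial factor, and its class is non-convex and depends on $T$. It also uses the fact that the oracle's objectives are quadratic in the predictions. The oracle definition of Block et al. (2022) permits arbitrary per-point losses, although their algorithms do not use this freedom. Our upper bounds apply to that stronger oracle, but our lower bound does not.

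**Conclusion.** With a weighted least squares oracle, the optimal regret exponent of smoothed online regression is $2/(6-p)$. Averaging two perturbed leaders breaks the $\sqrt T$ barrier (Section 2.2), and adapting the synthetic data generator reaches the optimal exponent (Section 2.3). The remaining gap to the statistical rate cannot be closed with polynomially many calls (Section 3).

## A MISSING PROOFS

We use two standard facts.

*Dudley's bound.* Equip $\mathbb R^N$ with the norm $(N^{-1}\sum_ie_i^2)^{1/2}$, and let $\mathcal E$ lie in the ball of radius $\rho$ around zero. For independent symmetric $s_i\in[-1,1]$,

$$
\mathbb E\sup_{e\in\mathcal E}\sum_is_ie_i\le C\sqrt N\int_0^\rho\sqrt{\log\mathcal N(\mathcal E,u)}\,du.
$$

*The Mecke equation* (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $D$ with finite intensity measure $\xi$ and a bounded measurable $F$,

$$
\mathbb E\sum_{z\in D}F(z,D)=\int\mathbb E\,F(z,D+z)\,d\xi(z).
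$$

**Proof of Theorem 2.1.** Condition on the past, $\nu_t$ and $(x_t,y_t)$. The datasets of round $t$ are still i.i.d. from $\nu_t$. By (1), the conditional expected loss is $\mathbb E(f_D(x_t)-y_t)^2-(1-1/m)V_t(x_t)$.

Fix $D$, and let $\Psi$ be the objective that $f_D$ maximises. The square loss is 2-Lipschitz on $[0,1]$, so

$$
\begin{aligned}
&(f_D(x_t)-y_t)^2+\mathrm{opt}(\mathcal L_t,D)-\mathrm{opt}(\mathcal L_{t-1},D)\\
&\quad\le\sup_f\big\{\Psi(f)-\Psi(f_D)+2|f(x_t)-f_D(x_t)|\big\}\\
&\quad=\max_{\varepsilon=\pm1}\big\{\mathrm{opt}(\mathcal L_{t-1},D+(x_t,\varepsilon))-\mathrm{opt}(\mathcal L_{t-1},D)-2\varepsilon f_D(x_t)\big\}.
\end{aligned}
$$

Both terms in the last maximum are nonnegative, since $f_D$ is a feasible choice. The maximum is therefore at most their sum, which is $2h_D(x_t)$. Hence the conditional expected loss is at most

$$
\Phi(\mathcal L_{t-1},\nu_t)-\Phi(\mathcal L_t,\nu_t)+2H_t(x_t)-(1-1/m)V_t(x_t).
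$$

Summed over $t$, the potential terms have expectation $\mathrm{PB}+\mathrm{GC}-\mathbb E\,\Phi(\mathcal L_T,\nu_T)$. The synthetic signs have mean zero, so $\Phi(\mathcal L_T,\nu_T)\ge-\inf_f\mathcal L_T(f)$. This proves the first inequality.

Dudley's bound with $p<2$, followed by Jensen's inequality for the Poisson sample size, gives $\mathrm{PB}\le C\sqrt n$. Finally, (3) follows from $p_t\le\mu/\sigma$, because $H_t$ and $V_t$ are determined before $x_t$ is drawn. ∎

**Lemma A.1.** *Let $P$ be a distribution and $K>0$. Let $\Pi$ be a Poisson process of intensity $KP$ with independent uniform signs. Fix $\bar f:\mathcal X\to[0,1]$ and write $g_f=f-\bar f$. Then*

$$
\mathbb E\sup_{f\in\mathcal F}\Big\{\sum_{(x,\varepsilon)\in\Pi}\varepsilon g_f(x)-\frac K{32}\int g_f^2\,dP\Big\}\le CK^{p/(2+p)}.
$$

*Proof.* Let $\Pi'$ be an independent Poisson process of intensity $KP$, so that $K\int g_f^2\,dP=\mathbb E\sum_{x\in\Pi'}g_f(x)^2$. Pool the two processes into points $z_1,\dots,z_N$, where $N$ is Poisson with mean $2K$. By Jensen's inequality, the left side is at most

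$$
\mathbb E\sup_f\sum_{i=1}^N\Big(s_ig_f(z_i)-\frac{b_i}{32}g_f(z_i)^2\Big).
$$

Given the points, the pairs $(s_i,b_i)$ are independent. They equal $(1,0)$, $(-1,0)$ and $(0,1)$ with probabilities $1/4$, $1/4$ and $1/2$.

Condition on the points, with $N\ge1$, and put $\rho=N^{-1/(2+p)}$. Take a $\rho$-cover of $\mathcal F$ in the empirical norm, with $[0,1]$-valued centres. Write $g_f=g+e$, where $g+\bar f$ is a centre and $e$ has norm at most $\rho$. Since $g_f^2\ge g^2/2-e^2$, the sum is at most

$$
\sum_i\Big(s_ig(z_i)-\frac{b_i}{64}g(z_i)^2\Big)+\sum_is_ie(z_i)+N\rho^2.
$$

For $|v|\le1$ we have $\mathbb E\exp(s_iv-b_iv^2)=(\cosh v+e^{-v^2})/2\le1$. Apply this with $v=g(z_i)/64$ and bound a maximum by a log-sum-exp. The expected maximum of the first sum over the centres is then at most $64A\rho^{-p}$.

The remainders $e$ have entropy at most $2Au^{-p}$ at scales $u\le\rho$. By Dudley's bound, the second sum contributes at most $C\sqrt N\rho^{1-p/2}$. All three terms are thus at most $CN^{p/(2+p)}$, and Jensen's inequality in $N$ completes the proof. ∎

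**Proof of Lemma 2.2.** Assume $\mu(S)>0$. Put $K=s\mu(S)$, $P=\mu(\cdot\mid S)$ and $\bar f=\mathbb Ef_D$. By optimality,

$$
\mathrm{opt}(\mathcal L,D+(x,\varepsilon))\le\mathrm{opt}(\mathcal L,D)+2\varepsilon f_{D+(x,\varepsilon)}(x).
$$

Averaging over $D$ and a uniform sign gives $H(x)\le2\,\mathbb E\big[\varepsilon\,(f_{D+(x,\varepsilon)}-\bar f)(x)\big]$.

Keep each point of $D$ independently with probability $s\mathbf 1_S(x)/\nu(x)$. The retained process $\Pi$ is Poisson with intensity $KP$. The Mecke equation and then Lemma A.1 give

$$
Kh\le s\int_SH\,d\mu\le2\,\mathbb E\sum_{(x,\varepsilon)\in\Pi}\varepsilon\,(f_D-\bar f)(x)\le CK^{p/(2+p)}+\frac K{16}\int V\,dP.
$$

The last term is at most $Kh/2$. Hence $K^{2/(2+p)}\le C/h$, which is the claim. ∎

**Proof of Theorem 2.4.** Since $\Lambda=W^{3-p/2}$, we have

$$
\pi(n)=\frac1W,\qquad\int_n^\infty\pi(s)\,ds=\frac{pW}{2-p},\qquad\pi(\Lambda)=W^{-2/p}\le\zeta.
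$$

The last inequality uses $2/p+p/2\ge2$. The generator always lies between $n\ge1$ and $\Lambda+\theta$. Along any sequence of steps, therefore,

$$
\sum_{\text{steps}}\theta\mu(U)\le\Lambda. \tag{4}
$$

*Generator cost.* A step adds to $D$ an independent Poisson number $N$ of points from $\mu(\cdot\mid U)$, with mean $\theta\mu(U)$. The first added point raises the expected optimum by at most $\theta\int_UH\,d\mu$. Each further point raises it by at most 2, and $\mathbb E(N-1)_+\le(\theta\mu(U))^2/2$. The potential thus increases by at most

$$
\theta\int_U\pi(\nu)\,d\mu+\theta\int|\hat H-H|\,d\mu+\theta^2\mu(U).
$$

We sum each term over all steps.

- At a fixed $x$, the successive increases occur at the intensities $n,n+\theta,\dots$. The first terms therefore total at most $\theta\pi(n)+\int_n^\infty\pi\le CW$.
- There are at most $TJ$ steps, and $\mathbb E|\hat H(x)-H(x)|\le1/(2\sqrt k)$ in each. The second terms total at most $TJ\theta/(2\sqrt k)\le1$ in expectation.
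- By (4), the third terms total at most $\theta\Lambda=1$.

Hence $\mathrm{GC}\le CW$.

*Instability and variance.* Fix a round, and imagine running all $J$ steps. The learner uses the state just before a uniformly chosen one of them. Let $\hat H$ and $U$ belong to that step. By (4) and Chebyshev's inequality,

$$
\mathbb E\,\mu(U)\le\frac\Lambda{\theta J}\le\zeta,\qquad\mathbb E\,\mu\big(|\hat H-H_t|>\zeta\big)\le\frac1{4k\zeta^2}\le\zeta.
$$

The integrand in (3) is at most $2H_t\le2$. These two sets and the set $\{H_t<\zeta\}$ together contribute at most $6\zeta$ in expectation.

Consider any other point $x$. If $\nu_t(x)\ge\Lambda$, then $\pi(\nu_t(x))\le\zeta\le H_t(x)$. Otherwise $x\notin U$ gives $\pi(\nu_t(x))\le\hat H(x)\le2H_t(x)$. In both cases,

$$
\nu_t(x)\ge(2H_t(x))^{-p/2}/\zeta.
$$

Split these points into levels $h\le H_t<2h$ with $h=\zeta,2\zeta,4\zeta,\dots$, and discard the points where $V_t\ge4H_t$. Lemma 2.2 applies to each level with $s=(4h)^{-p/2}/\zeta$. A level therefore contributes at most $4h\cdot Ch^{-1-p/2}/s\le C\zeta$. There are at most $1+\log_2\Lambda$ levels, so (3) gives

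$$
\mathrm{Reg}\le CW+C\Lambda\zeta\log(e\Lambda)\le CW\log(e\Lambda).
$$

*Oracle calls.* We evaluate $\nu(x)$ by replaying the earlier steps at $x$ with their stored datasets, which takes $O(TJk)$ calls. We sample $D\sim\nu$ by thinning a Poisson process of intensity $(\Lambda+1)\mu$, which takes $O(\Lambda)$ evaluations in expectation. There are $O(TJk)$ datasets in total. The expected number of calls is $O(\Lambda(TJk)^2)=O(\Lambda^{21})$. ∎

## B PROOF OF THE LOWER BOUND

Apart from the notation of Section 2.1, the symbols in this appendix are local to it.

### B.1 Construction

Fix an integer $L\ge1$ and put $K=3^{L+1}$. Let $\Gamma$ be a sufficiently large integer depending on $L$. Let $B$ and $d$ be positive integers, with $B$ sufficiently large in terms of $L$ and $\Gamma$, and with $N:=(\Gamma B)^Ld\le e^B$. Given $a_L>0$, define

$$
\eta=\frac1{\Gamma\sqrt B},\qquad a_l=\eta^{L-l}a_L\quad(1\le l\le L),\qquad a_0=\frac{\eta a_1}{\sqrt d},
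$$

$$
\Omega_l=\Big\{\sum_{i=0}^la_ic_i:c_i\in\{-1,0,1\}\Big\}.
$$

A value in $\Omega_l$ determines its digits $c_i$. We call $c_0$ the *finest digit*. Note that $|\Omega_l|\le K$ and $\{-a_l,0,a_l\}\subseteq\Omega_l\subseteq[-2a_l,2a_l]$.

A random *instance of height $l$* lives on a set $X_l$ of size $(\Gamma B)^ld$. It has a class $\mathcal C\subseteq\Omega_l^{X_l}$, a target $g^*\in\mathcal C$, a list of *anchors*, and an ordered list of $B^l$ disjoint *cells* of size $d$. Each cell $t$ has a *visible class* $\mathcal C_t\subseteq\mathcal C$ and two $\sigma$-fields, with $\mathcal G_1^-\subseteq\mathcal G_1\subseteq\mathcal G_2^-\subseteq\cdots$.

**Height 0.** The only cell is $X_0$, and $\mathcal C=\mathcal C_1=\Omega_0^{X_0}$. The target is uniform and is the only anchor. The field $\mathcal G_1^-$ is trivial, and $\mathcal G_1$ is generated by the target.

**Height $l\ge1$.** Draw the following independently:

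- $B$ instances of height $l-1$, with classes $\mathcal C^{(j)}$ and targets $g_j^*$.
- A uniform injection of the disjoint union of their domains into $X_l$. We identify domain $j$ with its image $S_j$, and put $R_j=X_l\setminus(S_1\cup\dots\cup S_j)$.
- A uniform $u\in\{-1,0,1\}^{X_l}$.
- For each $j\le B$, a *code* $G_j$ of $\lceil\exp(E_j+3B^3)\rceil$ independent uniform elements of $\Omega_l^{X_l}$, where $E_j=10(2B-j)B^3$.

*Stage $j$* consists of all functions that

- equal $a_lu+g_i^*$ on $S_i$ for every $i<j$,
- belong to $a_lu+\mathcal C^{(j)}$ on $S_j$, and
- agree with some codeword of $G_j$ on $R_j$.

The class $\mathcal C$ is the union of the $B$ stages. The target is the element of stage $B$ that uses $g_B^*$ and the first codeword. An anchor is obtained by choosing a stage $j$, an anchor of instance $j$ and a codeword of $G_j$. The cells are those of instance 1, then those of instance 2, and so on.

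Suppose cell $t$ is cell $t'$ of instance $j$. Then $\mathcal C_t$ consists of the stages before $j$, together with the part of stage $j$ that uses $\mathcal C^{(j)}_{t'}$. The fields $\mathcal G_t^-$ and $\mathcal G_t$ are generated by

- the corresponding field of instance $j$,
- all randomness of the instances before $j$, and
- the placement of $S_i$, the restriction $u|_{S_i}$ and the code $G_i$, for all $i\le j$.

The following properties follow directly by induction.

**(a)** The target and each anchor are marginally uniform on $\Omega_l^{X_l}$. The number of anchors is deterministic and at most $\exp(21lB^4)$, since each level multiplies it by at most $B\exp(20B^4+4B^3)$.

**(b)** Each anchor has an associated cell. The class is the union, over anchors, of the $3^d$ functions obtained by setting the finest digits on that cell arbitrarily.

**(c)** Cell $t$, the class $\mathcal C_t$, and all but the finest digits of the target on cell $t$ are $\mathcal G_t^-$-measurable. Those finest digits are $\mathcal G_t$-measurable, and they are i.i.d. uniform given $\mathcal G_t^-$.

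### B.2 Later Cells Are Hidden from the Oracle

A *query* is a function $\varphi(g)=\sum_x\varphi_x(g(x))$, where each $\varphi_x$ is a polynomial of degree at most two.

**Lemma B.1.** *In an instance of height $l\le L$, every cell $t$ and every $\mathcal G_t$-measurable query satisfy*

$$
\Pr\Big(\max_{\mathcal C}\varphi>\max_{\mathcal C_t}\varphi\Big)\le3lBe^{-B}.
$$

By conditioning, the bound also holds when the query depends on additional independent randomness.

*Proof.* The case $l=0$ is trivial. Let $l\ge1$, and let cell $t$ belong to instance $j$. Write $R=R_j$, $\Omega=\Omega_l$ and $\varphi_R(g)=\sum_{x\in R}\varphi_x(g(x))$.

*Step 1: Reduction to the coordinates in $R$.* The polynomials $\varphi_x(a_lu_x+\cdot)$, $x\in S_j$, form a query for instance $j$. By induction, the maximum over stage $j$ is attained in $\mathcal C_t$, except with probability $3(l-1)Be^{-B}$. Earlier stages lie in $\mathcal C_t$.

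Outside $R$, every function in a later stage equals the target. Stage $j$ contains these values in combination with every codeword of $G_j$. It therefore suffices to show that, except with probability $3Be^{-B}$, no function in a later stage has $\varphi_R$ larger than $\max_{G_j}\varphi_R$.

*Step 2: The code meets every large superlevel set.* A superlevel set of a query on $\Omega^R$ is a halfspace in the $2|R|$ features $g(x)$ and $g(x)^2$. By Sauer's lemma, there are at most $(K^N+1)^{2N+1}\le K^{6N^2}$ such sets. A set of uniform measure at least $\exp(-E_j-2B^3)$ is missed by $G_j$ with probability at most $\exp(-e^{B^3})$. Since $N\le e^B$, the code meets all such sets, except with probability $e^{-B}$.

This event is $\mathcal G_t$-measurable. We condition on $\mathcal G_t$ and assume that it holds.

*Step 3: A lower bound for the current stage.* Tilt the uniform distribution on $\Omega^R$ by $e^{\lambda\varphi_R}$. The Kullback–Leibler divergence of the tilted distribution from the uniform one is continuous in $\lambda$ and vanishes at $\lambda=0$. As $\lambda\to\infty$, it tends to $\log(1/\omega)$, where $\omega$ is the uniform measure of the maximisers of $\varphi_R$.

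If $\omega\ge e^{-E_j}$, then $G_j$ contains a global maximiser by Step 2, and we are done. Otherwise, we rescale $\varphi$ by a positive factor so that the tilt $Q$ at $\lambda=1$ has divergence exactly $E_j$.

The tilt is a product of distributions $Q_x$. Define

$$
\psi_x=\log\frac1{|\Omega|}\sum_{v\in\Omega}e^{\varphi_x(v)},\qquad o_x=\max_\Omega\varphi_x-\min_\Omega\varphi_x,\qquad z_x=\min\{o_x^2,1\},
$$

and let $\Psi=\sum_{x\in R}\psi_x$.

The largest and smallest probabilities under $Q_x$ differ by at least $(1-e^{-o_x})/K\ge\sqrt{z_x}/(2K)$. By Pinsker's inequality, the divergence of $Q_x$ from uniform is at least $z_x/(8K^2)$. Hence

$$
\sum_{x\in R}z_x\le8K^2E_j\le160K^2B^4. \tag{5}
$$

With $w(v)=\max_\Omega\varphi_x-\varphi_x(v)$, we have $Q_x(v)\le e^{-w(v)}$. Since $w^2e^{-w}\le1$,

$$
\operatorname{Var}_{Q_x}[\varphi_x]\le\sum_vQ_x(v)w(v)^2\le\min\{o_x^2,K\}\le Kz_x.
$$

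Under $Q$, the log-likelihood ratio $\varphi_R-\Psi$ thus has mean $E_j$ and variance at most $160K^3B^4\le B^6/2$. By Chebyshev's inequality, it lies within $B^3$ of $E_j$ with $Q$-probability at least $1/2$. This event has uniform measure at least $\frac12\exp(-E_j-B^3)$. Step 2 now gives

$$
\max_{G_j}\varphi_R\ge\Psi+E_j-B^3. \tag{6}
$$

*Step 4: An upper bound for a later stage.* Fix $k>j$. Given $\mathcal G_t$, the set $S=S_k$ is a uniform subset of $R$ of fixed size, with $|S|/|R|\le1/((\Gamma-1)B)$. Let $Z=\sum_{x\in S}z_x$. By (5), $\mathbb EZ\le160K^2B^3/(\Gamma-1)$.

Exponential moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). As $z_x\in[0,1]$, this gives $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Except with probability $e^{-B}$, therefore,

$$
Z\le2\,\mathbb EZ+B\le B^3/\log K,
$$

where we used that $\Gamma$ and $B$ are large. Condition on all placements, and assume this bound. Let $S'=\{x\in S:o_x\le1\}$. We bound three contributions to $\varphi_R$ on stage $k$.

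*(i) Coordinates in $S\setminus S'$.* There are at most $Z$ of these, and $\varphi_x\le\psi_x+\log K$ on $\Omega$. They contribute at most $\sum_{S\setminus S'}\psi_x+B^3$.

*(ii) Coordinates in $R\setminus S$, and conditional means on $S'$.* For $x\in S'$, let $m_x(u_x)$ be the average of $\varphi_x(a_lu_x+v)$ over $v\in\Omega_{l-1}$. By Jensen's inequality, $\mathbb Ee^{m_x(u_x)}\le e^{\psi_x}$.

Each codeword of $G_k$ determines the values $g$ of stage $k$ on $R\setminus S$. By (a), these values are uniform and independent of $u|_S$. Thus

$$
Y=\sum_{x\in R\setminus S}\varphi_x(g(x))+\sum_{x\in S'}m_x(u_x)
\quad\text{satisfies}\quad
\log\mathbb Ee^Y\le\sum_{x\in(R\setminus S)\cup S'}\psi_x.
$$

There are at most $\exp(E_k+4B^3)$ codewords. By Markov's inequality and a union bound, except with probability $e^{-B}$, all of them have

$$
Y\le\sum_{x\in(R\setminus S)\cup S'}\psi_x+E_k+4B^3+B.
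$$

*(iii) Deviations from the means on $S'$.* This is the step that bounds the effect of the fine digits using the degree of the query. Write $\varphi_x(v)=b_0+b_1v/a_l+b_2(v/a_l)^2$. Evaluating at $-a_l$, $0$ and $a_l$ shows that $|b_1|\le o_x/2$ and $|b_2|\le o_x$. Hence

$$
|\varphi_x'|\le5o_x/a_l\quad\text{on }[-2a_l,2a_l]. \tag{7}
$$

Fix $u$ and consider an anchor $g$ of instance $k$. By (a), the variables $\varphi_x(a_lu_x+g(x))-m_x(u_x)$, $x\in S'$, are independent and centred. By (7), their ranges have length at most $20\eta o_x$. Also $\sum_{S'}o_x^2\le Z$. By Hoeffding's inequality, their sum exceeds $20\eta\sqrt{21LB^4Z}$ with probability at most $\exp(-42LB^4)$. Except with probability $e^{-B}$, this happens for no anchor.

By (b), every element of $\mathcal C^{(k)}$ differs from an anchor at no more than $d$ points, by at most $2a_0$ at each. By (7) and the Cauchy–Schwarz inequality, this changes the sum by at most $10(a_0/a_l)\sqrt{dZ}\le10\eta\sqrt Z$. The total deviation is therefore at most

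$$
30\eta\sqrt{21LB^4Z}\le\frac{30\sqrt{21L}}\Gamma B^3\le B^3.
$$

We add (i)–(iii) and use $E_k\le E_j-10B^3$. Every function in stage $k$ then has

$$
\varphi_R\le\Psi+E_j-4B^3+B,
$$

which is below the right side of (6). The failure probabilities in Steps 2 and 4, over all $k>j$, sum to at most $e^{-B}+3(B-1)e^{-B}\le3Be^{-B}$. ∎

### B.3 Proof of Theorem 3.1

*Parameters.* Fix an integer $L>8/(p\epsilon)$, and set

$$
B=\lfloor W^{(1-p/2)/L}\rfloor,\qquad M=B^L,\qquad d=\lceil W^{p/2}\rceil,\qquad a_L=\tfrac12(50LB^4)^{-1/p}.
$$

Write $\alpha=a_0=a_L\Gamma^{-L}(Md)^{-1/2}$, and note that $2^{-L}W\le Md\le2W$. For large $T$, the integer $B$ is at least a fixed positive power of $T$, while $N$ and $\Lambda$ are polynomial in $B$. The requirements of Section B.1 therefore hold. We choose $c$ so that $\exp(T^c)\le e^{B/2}$. Below, $\gtrsim$ hides constants that depend only on $p$ and $\epsilon$.

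Draw an instance of height $L$. Let $\mathcal X=X_L\cup\{\bot\}$, and let $\mu$ put mass $1/2$ on $\bot$ and $1/(2N)$ on every other point. Let $\mathcal F=\{1/2+g:g\in\mathcal C\}$ and $f^*=1/2+g^*$, with all functions equal to $1/2$ at $\bot$. All values lie in $[1/4,3/4]$. The oracle breaks ties lexicographically.

*Entropy.* We cover $\mathcal F$ in the supremum norm, using (a) and (b).

- For $\rho\ge2a_L$, one ball suffices.
- For $2\alpha\le\rho<2a_L$, the anchors give a cover. Its log-size is at most $21LB^4\le(2a_L)^{-p}\le\rho^{-p}$.
- For $\rho<2\alpha$, we have
$$
\log|\mathcal F|\le21LB^4+d\log3\le25LB^4d\le50LB^4W^{p/2}\le(2\alpha)^{-p}\le\rho^{-p}.
$$

Thus (2) holds with $A=1$ for every realisation of the instance.

*Adversary.* Let $q=\min\{1,d/(2\sigma N)\}$ and $r=\lfloor d/(44\alpha^2)\rfloor$. Each round is independently *active* with probability $q$, until $Mr$ active rounds have occurred. The first $r$ active rounds use cell 1, the next $r$ use cell 2, and so on. An active round presents a uniform point of its cell, and every other round presents $\bot$. The label is $\mathrm{Bernoulli}(f^*(x))$.

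This adversary is $\sigma$-smooth, since $q/d\le1/(2\sigma N)$ and $\sigma\le1/2$. Comparing with $f^*$ gives

$$
\mathrm{Reg}\ge\mathbb E\sum_{\tau=1}^T(\hat y_\tau-f^*(x_\tau))^2. \tag{8}
$$

*Replacing the oracle.* Modify the learner so that it stops querying and predicts $1/2$ once it would exceed $Te^{B/2}$ calls. By Markov's inequality, this changes the right side of (8) by at most 1.

The *current cell* of a round is the cell that the round would use if it were active, or cell $M$ if all cells are finished. In the *restricted run*, each call made while cell $t$ is current is answered by optimising over $1/2+\mathcal C_t$. We couple this run with the true run by sharing all randomness.

Condition on the activity indicators. By (c), a query made in the restricted run while cell $t$ is current depends only on $\mathcal G_t$ and on randomness that is independent of the instance. Lexicographic tie-breaking is equivalent to adding a small linear term that depends only on the query and makes it injective on $\Omega_L^{X_L}$. By Lemma B.1, each restricted answer therefore differs from the true answer with probability at most $3LBe^{-B}$.

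A union bound over rounds and calls shows that the two runs differ with probability at most $T\cdot Te^{B/2}\cdot3LBe^{-B}\le1/T$. Passing to the restricted run thus changes the right side of (8) by at most 1 more.

*Loss in the restricted run.* Consider an active round that presents a point $x$ of cell $t$, and suppose that $x$ has been presented $n_x$ times before. Condition on $\mathcal G_t^-$, the covariates so far, the learner's randomness, the other finest digits of the target in the cell, and the earlier labels at other points.

By (c), $f^*(x)$ is then uniform on $\{b-\alpha,b,b+\alpha\}$ for a fixed $b$. The prediction depends on $f^*(x)$ only through the $n_x$ earlier labels at $x$. The divergence between $\mathrm{Bernoulli}(b+\alpha)$ and $\mathrm{Bernoulli}(b-\alpha)$ is at most $22\alpha^2$. By Pinsker's inequality, the two corresponding laws of these labels have total variation distance at most $\sqrt{11\alpha^2n_x}$.

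Every prediction satisfies $(\hat y-b-\alpha)^2+(\hat y-b+\alpha)^2\ge2\alpha^2$. The conditional expected squared error is therefore at least

$$
\frac{2\alpha^2}3\Big(1-\sqrt{11\alpha^2n_x}\Big).
$$

Given the activity indicators, $\mathbb En_x\le r/d\le1/(44\alpha^2)$. By Jensen's inequality, each active round contributes at least $\alpha^2/3$.

*Counting active rounds.* The number of active rounds is $\min\{Y,Mr\}$ with $Y\sim\mathrm{Bin}(T,q)$. For integers $y\ge0$ and $v\ge1$, we have $\min\{y,v\}\ge v(1-(1-1/v)^y)$. Hence

$$
\mathbb E\min\{Y,Mr\}\ge Mr\big(1-e^{-Tq/(Mr)}\big)\ge\frac12\min\Big\{T,\ \frac\Lambda{2\Gamma^LM},\ Mr\Big\}.
$$

Each term in the last minimum is $\gtrsim W^2$:

- $T\ge W^2$ is equivalent to the assumption $T\ge\sigma^{-4/(2-p)}$.
- $\Lambda/M\ge W^{3-p/2}/W^{1-p/2}=W^2$.
- $Mr\gtrsim Md/\alpha^2\ge(Md)^2\gtrsim W^2$.

Also $\alpha^2\gtrsim B^{-8/p}/W$. Averaging over the instance, we obtain

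$$
\mathbb E[\mathrm{Reg}]+2\gtrsim\alpha^2W^2\gtrsim WB^{-8/p}\ge W^{1-8/(pL)}.
$$

Since $8/(pL)<\epsilon$, the average regret is at least $W^{1-\epsilon}$ for all sufficiently large $T$. Some realisation of the instance attains at least this average, which proves the theorem. ∎
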